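\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Robust Reinsurance, Investment, and Surplus Allocation for Epstein--Zin Preferences with Arbitrary EIS and Several Ornstein--Uhlenbeck Factors}
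\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We study the finite-horizon robust reinsurance, investment, and consumption problem of an insurer with Epstein--Zin preferences. The market price of risk is an affine function of a nondegenerate Ornstein--Uhlenbeck (O-U) process. Guo, Li and Zhou verified a solution of the one-factor problem for short horizons, risk aversion between $1$ and $3/2$, and one particular elasticity of intertemporal substitution (EIS). We solve the problem for any number of assets and factors, every EIS $\varphi>0$, every risk aversion $0<\gamma\ne1$, and every ambiguity aversion $\Phi\ge0$, at all horizons below a critical value $T^*$. Wealth is required to stay positive, the utility recursion is read over finitely many successive subintervals, and under ambiguity the controls satisfy mild moment conditions. We have $T^*=\infty$ if $\varphi<1$ or $\gamma+\Phi\ge1$. Otherwise $T^*$ is the lifetime of a Riccati equation, and if it is finite the value tends to infinity there. For $\varphi\neq1$ we also enclose the value between two closed-form expressions, valid while their Riccati equations remain finite. Both reduce to the formula of Guo, Li and Zhou at their EIS.

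\medskip
\noindent{\bf Keywords}\quad Epstein--Zin preference; Ornstein--Uhlenbeck process; Reinsurance; Robust control; Critical horizon

\smallskip
\noindent{\bf JEL Classification}\quad G22 $\cdot$ G11

\section{Introduction}

An insurer has to decide how much underwriting risk to retain, how to invest its surplus, and how fast to pay that surplus out. These decisions depend on its aversion to risk, on its willingness to move payouts across time, and on its confidence in its model. The recursive utility of Epstein and Zin \cite{EZ} and Duffie and Epstein \cite{DE} gives the first two attitudes separate parameters, the risk aversion $\gamma$ and the EIS $\varphi$. The robustness penalty of Maenhout \cite{Mae} adds a third, the ambiguity aversion $\Phi$. To benefit from this separation, one needs a solution in which the three parameters vary freely.

Such a solution is difficult to obtain in an incomplete market with an unbounded market price of risk. Kraft, Seifried and Steffensen \cite{KSS13} found explicit solutions under an identity that ties $\varphi$ to $\gamma$. Kraft, Seiferling and Seifried \cite{KSS17} dispensed with the identity for bounded coefficients, which excludes an O-U drift. Xing \cite{Xing} allowed unbounded coefficients for $\gamma,\varphi>1$, under Lyapunov and integrability conditions that restrict the market parameters. Matoussi and Xing \cite{MX} developed a duality for $\varphi>1$, $\gamma\varphi\ge1$ and for $\varphi<1$, $\gamma\varphi\le1$. Feng et al.\ \cite{FTZ} and Hu et al.\ \cite{HLT} treated non-Markovian markets for $\varphi>1$ under exponential moment conditions. For an O-U drift, such conditions call for a short horizon or fast mean reversion. Bayraktar and Lawless \cite{BL} and Tai \cite{Tai} recently studied infinite-horizon problems with a scalar factor. With model uncertainty, Pu and Zhang \cite{PZ} extended the approach of \cite{KSS13} to a game, and Batbold et al.\ \cite{BKK} analyzed robust portfolios and asset prices in quadratic markets. Dadzie et al.\ \cite{DKN} added reinsurance in a model with a constant drift.

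The closest work is that of Guo, Li and Zhou \cite{GLZ}, who consider an insurer facing one risky asset and one O-U factor with correlation $\rho_1$. Their main result \cite[Theorem 4.3]{GLZ} gives the robust optimal strategy provided that
\begin{equation}\label{curve}
\varphi=2-\gamma-\Phi+\frac{(1-\gamma-\Phi)^2}{\gamma+\Phi}\rho_1^2 .
\end{equation}
Their hypotheses further require $1<\gamma<3/2$, $\gamma\varphi\le1$, $\rho_1\le0$, an upper bound on the horizon, and pointwise growth bounds on the controls. They also assume that the utility equation has a unique solution for every pair of controls. For their baseline parameters, \eqref{curve} forces $\varphi=0.125$. For other values of $\varphi$ they give a conditional result ($\varphi=1$) or an approximation ($\varphi\ne1$). This leaves three questions.
\begin{enumerate}
\item Does the problem have a solution when $\gamma$, $\varphi$ and $\Phi$ are unrelated?
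\item Which restriction on the horizon is really needed?
\item What remains of the explicit formula when \eqref{curve} fails?
\end{enumerate}

We answer them for any number of risky assets and nondegenerate O-U factors.

First, we construct the value function and a saddle point for all $0<\gamma\ne1$, $\varphi>0$, $\Phi\ge0$ and all horizons $T<T^*$ (Theorem \ref{main}). This includes the range $1/\gamma<\varphi<1$, where the aggregator is not one-sided Lipschitz and the verification theorem of \cite{PZ} does not apply. The competing strategies keep wealth positive, but need not be of feedback form or obey growth bounds. Distortions of the model must have a small exponential moment, and when $\gamma>1$ and $\Phi>0$ we impose a weak moment condition on wealth. The utility recursion is read over finitely many successive subintervals, which extends its usual meaning. To our knowledge the theorem is new also for $\Phi=0$, although several of the papers above allow market dynamics that we do not.

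Second, we identify $T^*$. It is infinite if $\varphi<1$ or $\gamma+\Phi\ge1$, and otherwise it is the lifetime of a Riccati equation. If $T^*<\infty$, the value tends to infinity at every state as $T\uparrow T^*$. For $T\ge T^*$ the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation has no classical homothetic solution, and for $\Phi=0$ the value is infinite.

Third, for $\varphi\ne1$ we bound the value and the consumption--wealth ratio on both sides by expressions of the type found in \cite{GLZ}, as long as the Riccati equations in these expressions remain finite (Theorem \ref{bounds}). In the one-factor model the two bounds coincide under \eqref{curve}. For the market and risk parameters of \cite{GLZ}, horizons up to one year and factor values in $[-1,1]$, the logarithms of the bounds on the consumption--wealth ratio differ by less than $10^{-4}$ for every non-unit $\varphi\le2$.

Several ingredients come from earlier work. The role of $\gamma+\Phi$ as an effective risk aversion is due to Maenhout \cite{Mae}. The Riccati equation and its explosion appear in the terminal wealth problem of Kim and Omberg \cite{KO}, and time integrals of exponential-quadratic functions appear in Wachter \cite{Wac} and in \cite{KSS13}. For time-additive utility, sub- and supersolutions are used by Hata et al.\ \cite{HNS}, and two-sided bounds by Guasoni and Wang \cite{GW}. From Herdegen et al.\ \cite{HHJ21} we take the device of adding a small multiple of the candidate optimum to an arbitrary strategy. Evaluation by minimal supersolutions follows \cite{DHK,HHJ23}. The two main new steps are a global gradient estimate and a linearization of the aggregator whose rate does not depend on the competing control.

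Section \ref{sec2} states a comparison theorem. Section \ref{sec3} sets up the game and gives a verification result. Section \ref{sec4} contains the main theorems, Section \ref{sec5} applies them to the Campbell--Shiller approximation, and Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{Assumptions and comparison theorem}\label{sec2}

Fix $T<\infty$. Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of a Brownian motion $W$ on $(\Omega,\mathcal F,\mathbb P)$, and let $\Q$ be equivalent to $\mathbb P$. By an It\^o process we mean a continuous semimartingale $D$ whose finite variation part is absolutely continuous. We write $\dr(D)$ for its drift under the measure in use. The letters $K$ and $\varepsilon$ denote positive constants that may change from line to line and may depend on $T$.

Exponential-quadratic functionals of an O-U process are integrable over short intervals, but need not be integrable over long ones. We therefore ask for integrability one interval at a time, conditionally on the past.

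\begin{defi}[\textbf{Stepwise integrability}]
A continuous adapted process $N$ is stepwise in $L^p$ if there are deterministic times $0=t_0<\dots<t_l=T$ and $\mathcal F_{t_i}$-measurable weights $\zeta_i\in(0,1]$ such that $\zeta_i\sup_{[t_i,t_{i+1}]}|N|\in L^p(\Q)$ for each $i$. It is stepwise of class (D) if, instead, $\zeta_iN$ is of class (D) on $[t_i,t_{i+1}]$ for each $i$.
\end{defi}

Both properties are preserved when the partition is refined or the weights are decreased. Hence finitely many processes can share one partition and one set of weights.

\begin{ass}\label{A}
The processes $\varrho,e\ge0$ are progressively measurable, $\E^\Q[\exp(\varepsilon\sup_t\varrho_t)]<\infty$ for some $\varepsilon>0$, and $\int_0^\cdot e_s\,\dd s$ is stepwise in $L^p$ for some $p>1$.
\end{ass}

\begin{thm}[\textbf{Comparison theorem}]\label{comp}
Let Assumption \ref{A} hold, and let $D$ be an It\^o process with $D_T\le0$. Then $D\le0$ on $[0,T]$ in each of the following cases.
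\begin{itemize}
\item[(a)] There are It\^o processes $D^j\le D$ and processes $0\le e^j\le e$ such that $D^j\to D$ and $e^j\to0$ pointwise, and
\[
\dr(D^j)\ge-\varrho D^j-e^j\quad\text{on }\{D^j>0\}.
\]
Moreover, $(D^j)^+\le K_jN$ for constants $K_j$ and one process $N$ that is stepwise in $L^p$.
\item[(b)] The process $D^+$ is stepwise of class (D), and $\dr(D)\ge-\varrho D$ on $\{D>0\}$. Moreover, either $\varrho$ is bounded or $\dr(D)\ge-e$ on $\{D>0\}$.
\end{itemize}
\end{thm}

\section{Model formulation and robust optimization}\label{sec3}

\subsection{Model formulation}

Write $W=(W_1,W_2,W_3)$, with components of dimensions $n$, $d$ and $1$. The factor $m\in\R^d$ and the prices $P$ of $n$ risky assets follow
\begin{align*}
\dd m_t&=-\alpha m_t\,\dd t+\beta_1\,\dd W_{1,t}+\beta_2\,\dd W_{2,t},\\
\dd P_t&=\operatorname{diag}(P_t)\big[(r\mathbf 1+\sigma\vartheta(m_t))\,\dd t+\sigma\,\dd W_{1,t}\big],
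\qquad \vartheta(m)=\vartheta_0+\Theta m .
\end{align*}
Here $r>0$ is the interest rate, $\vartheta_0\in\R^n$, and $\alpha,\beta_1,\beta_2,\sigma,\Theta$ are constant matrices. Throughout, we assume that $\sigma$ is invertible and that
\[
\Sigma:=\beta_1\beta_1^\top+\beta_2\beta_2^\top\quad\text{is positive definite}.
\]
The \emph{one-factor model} of \cite{GLZ} is the case $n=d=1$, $\alpha>0$, $\Theta=1$, $\beta_1=\beta\rho_1$, $\beta_2=\beta\sqrt{1-\rho_1^2}$, where $\beta>0$ and $|\rho_1|\le1$.

The insurance side is that of \cite{GLZ}. Claims arrive at rate $\lambda$, have first two moments $\mu_1,\mu_2$, and are approximated by a diffusion. The reinsurer's safety loading is $\theta_1>0$. The insurer invests the amounts $\pi\in\R^n$, retains the proportion $q\ge0$ of the claims, and distributes surplus at rate $c\ge0$. Its total wealth, which includes the present value of the fixed part of the net premium, satisfies
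\begin{equation}\label{X}
\dd X_t=\big[rX_t+\pi_t^\top\sigma\vartheta(m_t)+\lambda\mu_1\theta_1q_t-c_t\big]\dd t
+\pi_t^\top\sigma\,\dd W_{1,t}+\sqrt{\lambda\mu_2}\,q_t\,\dd W_{3,t}.
\end{equation}
The initial state $(X_0,m_0)=(x,m)$ is deterministic, with $x>0$. The model is time-homogeneous, so starting at time $t$ amounts to replacing $T$ by $T-t$. A \emph{strategy} is a progressively measurable $\nu=(\pi,q,c)$ with $\int_0^T(|\pi|^2+q^2+c)\,\dd t<\infty$ and $X>0$ on $[0,T]$.

Let $\delta>0$, $0<\gamma\ne1$ and $\varphi>0$. For $Y=(1-\gamma)J>0$, the Epstein--Zin aggregator is
\begin{equation}\label{f}
f(c,J)=Y\,\ell\Big(\ln c-\frac{\ln Y}{1-\gamma}\Big),\qquad
\ell(s)=\begin{cases}\delta\,\dfrac{e^{(1-1/\varphi)s}-1}{1-1/\varphi},&\varphi\ne1,\\[2mm] \delta s,&\varphi=1.\end{cases}
\end{equation}
At $c=0$ we take the limit, which may be $-\infty$. The function $\ell$ is increasing.

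\subsection{Robust optimization problem}

A distortion is a progressively measurable $\R^{n+d+1}$-valued process $\xi$ for which the stochastic exponential of $-\int\xi\cdot\dd W$ is a strictly positive martingale. It defines a measure $\Q^\xi$, with expectation $\E^\xi$, under which $W^\xi=W+\int\xi\,\dd t$ is a Brownian motion.

\begin{defi}[\textbf{Admissible controls}]\label{adm}
If $\Phi=0$, let $\cV=\{0\}$. If $\Phi>0$, let $\cV$ consist of the distortions with $\E^\xi[\exp(\varepsilon\int_0^T|\xi|^2\dd t)]<\infty$ for some $\varepsilon>0$.

If $\gamma<1$ or $\Phi=0$, let $\cU$ be the set of all strategies. Otherwise let $\cU$ consist of the strategies such that, for each $\xi\in\cV$, the process $\int_0^\cdot X_s^{1-\gamma}\dd s$ is stepwise in $L^p$ under $\Q^\xi$ for some $p>1$.
\end{defi}

These requirements follow from growth bounds of the kind imposed in \cite{GLZ}; see the paragraph after Lemma \ref{mom}.

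As in \cite{GLZ,Mae}, the penalty for distorting the model is scaled by the value function. Given a candidate $v$ with $(1-\gamma)v>0$, put
\[
V_t=(1-\gamma)v(t,X_t,m_t),\qquad \Xi_t=\frac{|\xi_t|^2}{2\Phi}\quad(\Xi=0\text{ if }\Phi=0).
\]
The criterion of \cite{GLZ} is the solution of
\begin{equation}\label{rec}
J_t=\E^\xi_t\Big[\int_t^T\big(f(c_s,J_s)+V_s\Xi_s\big)\dd s+\frac{X_T^{1-\gamma}}{1-\gamma}\Big].
\end{equation}
We do not assume that \eqref{rec} is solvable for every pair of controls.

\begin{defi}[\textbf{Payoff}]\label{pay}
Fix $(\nu,\xi)\in\cU\times\cV$ and work under $\Q^\xi$. A supersolution is an It\^o process $Y>0$ such that, with $J=Y/(1-\gamma)$,
\begin{equation}\label{super}
\dr(Y)\le-(1-\gamma)\big[f(c,J)+V\Xi\big],\qquad Y_T\ge X_T^{1-\gamma}.
\end{equation}
We call $J$ a utility process if both relations are equalities and $J$ is stepwise of class (D).

If the pair has a utility process, its payoff is $\cJ(\nu,\xi)=J_0$. If it has several, any one may be chosen. If it has none, then $\cJ(\nu,\xi)=(1-\gamma)^{-1}\inf Y_0$, where the infimum is over supersolutions and $\inf\emptyset=\infty$.
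\end{defi}

A solution of \eqref{rec} with $(1-\gamma)J>0$ and an absolutely convergent expectation is a utility process, with the trivial partition. So Definition \ref{pay} extends \eqref{rec}. We say that $v$ is a \emph{value function} of the robust problem (PR) if it is the value of the game whose penalty it scales:
\begin{equation}\label{PR}
\text{(PR)}\qquad v(0,x,m)=\sup_{\nu\in\cU}\inf_{\xi\in\cV}\cJ(\nu,\xi)=\inf_{\xi\in\cV}\sup_{\nu\in\cU}\cJ(\nu,\xi),
\end{equation}
and likewise for every starting time.

We look for $v$ in the homothetic form
\begin{equation}\label{v}
v(t,x,m)=\frac{\big(xe^{u(T-t,m)}\big)^{1-\gamma}}{1-\gamma}.
\end{equation}
Set $\Gamma=\gamma+\Phi$, $\eta=\theta_1\mu_1\sqrt{\lambda/\mu_2}$, $\bar r=r+\eta^2/(2\Gamma)$, and
\begin{gather*}
\kappa=\alpha-\frac{1-\Gamma}{\Gamma}\beta_1\Theta,\qquad b_0=\frac{1-\Gamma}{\Gamma}\beta_1\vartheta_0,\qquad
\Lambda=(1-\Gamma)\Big(\frac{\beta_1\beta_1^\top}{\Gamma}+\beta_2\beta_2^\top\Big),\\
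R(m)=\frac{|\vartheta(m)|^2}{2\Gamma},\qquad
\cL u=\frac12\tr(\Sigma\nabla^2u)+(b_0-\kappa m)\cdot\nabla u .
\end{gather*}
The choice of the consumption--wealth ratio $k$ is described by
\begin{equation}\label{H}
H(u):=\sup_{k>0}\{\ell(\ln k-u)-k\}=
\begin{cases}\dfrac{\delta^\varphi e^{(1-\varphi)u}-\delta\varphi}{\varphi-1},&\varphi\ne1,\\[2mm]\delta(\ln\delta-1-u),&\varphi=1.\end{cases}
\end{equation}
The unique maximizer is $k^*(u)=\delta^\varphi e^{(1-\varphi)u}$, and $H'=-k^*<0$. With $\tau=T-t$, the HJBI equation reduces to
\begin{equation}\label{PDE}
u_\tau=\cL u+\frac12\nabla u^\top\Lambda\nabla u+R(m)+\bar r+H(u),\qquad u(0,\cdot)=0 .
\end{equation}
The computation is Step 1 in the proof of the next proposition.

\begin{pro}\label{ver}
Let $u\in C^{1,2}([0,T]\times\R^d)$ solve \eqref{PDE} and satisfy
\begin{equation}\label{growth}
u\ge-K,\qquad|\nabla u|\le K(1+|m|),\qquad|H(u)|\le K(1+|m|^2).
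\end{equation}
Define $v$ by \eqref{v}. With $u$ and $\nabla u$ evaluated at $(T-t,m_t)$, let $\nu^*$ and $\xi^*$ be given by
\begin{gather}
\pi^*=\frac{X^*}{\Gamma}(\sigma^\top)^{-1}\big[\vartheta+(1-\Gamma)\beta_1^\top\nabla u\big],\qquad
q^*=\frac{\theta_1\mu_1}{\Gamma\mu_2}X^*,\qquad c^*=\delta^\varphi e^{(1-\varphi)u}X^*,\label{opt}\\
\xi^*=\Big(\frac\Phi\Gamma(\vartheta+\beta_1^\top\nabla u),\ \Phi\beta_2^\top\nabla u,\ \frac{\Phi\eta}{\Gamma}\Big).\label{xi}
\end{gather}
Then the following statements hold.
\begin{itemize}
\item[(i)] The pair $(\nu^*,\xi^*)$ belongs to $\cU\times\cV$, and its only utility process is $v(t,X^*_t,m_t)$.
\item[(ii)] For all $\nu\in\cU$ and $\xi\in\cV$,
\begin{equation}\label{saddle}
\cJ(\nu,\xi^*)\le v(0,x,m)\le\cJ(\nu^*,\xi).
\end{equation}
In particular, $v$ is a value function of (PR).
\item[(iii)] The first inequality is strict if $(\nu,\xi^*)$ has a utility process and $\nu\ne\nu^*$. The second is strict if $(\nu^*,\xi)$ has a utility process and $\xi\ne\xi^*$. Controls that agree $\dd t\otimes\dd\mathbb P$-a.e.\ are identified.
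\item[(iv)] If $\Phi=0$ and $\max\{\gamma,\varphi\}>1$, then $v(t,X_t^*,m_t)$ satisfies \eqref{rec} on the whole of $[0,T]$.
\end{itemize}
\end{pro}

\section{The robust optimal strategy}\label{sec4}

\subsection{Optimal strategy under arbitrary EIS}

For a symmetric $d\times d$ matrix $S$ and a number $\omega\ge0$, consider
\begin{equation}\label{Qeq}
Q_\tau=\cL Q+\frac12\nabla Q^\top S\nabla Q+R-\omega Q,\qquad Q(0,\cdot)=0 .
\end{equation}
It is solved by $Q^{S,\omega}(\tau,m)=\frac12m^\top A(\tau)m+B(\tau)^\top m+C(\tau)$, where $A,B,C$ start at zero and
\begin{equation}\label{ABC}
\begin{aligned}
A'&=ASA-A\kappa-\kappa^\top A-\omega A+\Theta^\top\Theta/\Gamma,\\
B'&=(AS-\kappa^\top-\omega)B+Ab_0+\Theta^\top\vartheta_0/\Gamma,\\
C'&=\tfrac12\tr(\Sigma A)+b_0^\top B+\tfrac12B^\top SB-\omega C+|\vartheta_0|^2/(2\Gamma).
\end{aligned}
\end{equation}
Let $\cT(S,\omega)\in(0,\infty]$ be the lifetime of $A=A^{S,\omega}$. The critical horizon is
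\begin{equation}\label{Tstar}
T^*=\begin{cases}\infty,&\varphi<1,\\ \cT(\Lambda,\delta),&\varphi=1,\\ \cT(\Lambda,0),&\varphi>1.\end{cases}
\end{equation}

\begin{thm}\label{main}
Let $0<\gamma\ne1$, $\varphi>0$ and $\Phi\ge0$, and consider the game of Definitions \ref{adm} and \ref{pay}.
\begin{itemize}
\item[(i)] If $T<T^*$, then \eqref{PDE} has exactly one solution $u\in C^{1,2}([0,T]\times\R^d)$ whose gradient grows at most linearly. It satisfies \eqref{growth}, so all conclusions of Proposition \ref{ver} hold. In particular, \eqref{v} is a value function of (PR), and \eqref{opt}--\eqref{xi} is a saddle point.
\item[(ii)] On $[0,T]\times\R^d$ this solution satisfies
\begin{align*}
&|\nabla u|\le K\quad\text{and}\quad-K\le u\le K+\frac{\ln(1+|m|^2)}{1-\varphi},&&\text{if }\varphi<1,\\
&u=Q^{\Lambda,\delta}+(\bar r+\delta\ln\delta-\delta)\frac{1-e^{-\delta\tau}}{\delta},&&\text{if }\varphi=1,\\
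&|u-Q^{\Lambda,0}|+|\nabla u-\nabla Q^{\Lambda,0}|\le K,&&\text{if }\varphi>1.
\end{align*}
\item[(iii)] If $\gamma+\Phi\ge1$, then $T^*=\infty$.
\item[(iv)] Suppose $T^*<\infty$. Then $v(0,x,m)\to\infty$ as $T\uparrow T^*$, for every $(x,m)$. For $T\ge T^*$, equation \eqref{PDE} has no solution in $C^{1,2}([0,T]\times\R^d)$, whatever its growth. If $T\ge T^*$ and $\Phi=0$, then $\sup_{\nu\in\cU}\cJ(\nu,0)=\infty$.
\end{itemize}
\end{thm}

\begin{rem}
By (ii), the hedging demand per unit of wealth is bounded when $\varphi<1$. When $\varphi>1$, it stays within a bounded distance of the affine hedging demand of a terminal wealth investor with risk aversion $\Gamma$. The retention per unit of wealth does not depend on $\varphi$.
\end{rem}

\begin{cor}\label{one}
In the one-factor model, let $\Gamma<1\le\varphi$. Put $\bar\kappa=\kappa$ if $\varphi>1$ and $\bar\kappa=\kappa+\delta/2$ if $\varphi=1$. Then $T^*<\infty$ if and only if $\bar\kappa<\sqrt{\Lambda/\Gamma}$, and in that case
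\[
T^*=\frac{\arccos\big(-\bar\kappa\sqrt{\Gamma/\Lambda}\big)}{\sqrt{\Lambda/\Gamma-\bar\kappa^2}} .
\]
\end{cor}

\subsection{Closed-form bounds under EIS $\ne1$}

Let $\varphi\ne1$ and $r_\varphi=\bar r-\delta\varphi/(\varphi-1)$. For $\tau<\cT(S,0)$, define
\begin{equation}\label{gS}
\begin{aligned}
g^S(\tau,m)&=\delta^\varphi\int_0^\tau e^{(\varphi-1)(Q^{S,0}(s,m)+r_\varphi s)}\,\dd s+e^{(\varphi-1)(Q^{S,0}(\tau,m)+r_\varphi\tau)},\\
u^S(\tau,m)&=\frac{\ln g^S(\tau,m)}{\varphi-1}.
\end{aligned}
\end{equation}
Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{thm}\label{bounds}
Let $\varphi\ne1$, and let the symmetric matrices $S_\pm$ satisfy
\[
S_-\le\Lambda\le S_+,\qquad S_-\le(\varphi-1)\Sigma\le S_+ .
\]
Then, for all $m$ and all $\tau<\min\{T^*,\cT(S_-,0),\cT(S_+,0)\}$,
\[
u^{S_-}(\tau,m)\le u(\tau,m)\le u^{S_+}(\tau,m),
\]
and $c^*/X^*$ lies between $\delta^\varphi/g^{S_-}$ and $\delta^\varphi/g^{S_+}$. If $\Lambda=(\varphi-1)\Sigma$, then $u=u^\Lambda$ for all $\tau<T^*$.
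\end{thm}

\begin{rem}
In the one-factor model, take $S_-$ and $S_+$ to be the smaller and the larger of $\Lambda$ and $(\varphi-1)\beta^2$. They are equal exactly when \eqref{curve} holds. In that case $g^\Lambda$ is the function $g$ of \cite[Theorem 4.3]{GLZ}, and $v=x^{1-\gamma}g^{(1-\gamma)/(\varphi-1)}/(1-\gamma)$. We thus recover the value function and the controls of that theorem. With the payoff of Definition \ref{pay}, they are valid for every $\gamma>1$, every $\rho_1$ and every horizon, provided that \eqref{curve} gives $\varphi>0$.
\end{rem}

\subsection{Numerical analysis}

The baseline parameters of \cite{GLZ} are $\gamma=1.2$, $\Phi=0.8$, $\alpha=5$, $\beta=0.25$, $\rho_1=-0.5$ and $\vartheta_0=0.25$. They give $\Gamma=2$, $\kappa=4.9375$, $b_0=1/64$ and $\Lambda=-0.875\beta^2$. For a non-unit $\varphi\in(0,2]$ we have $|S_\pm|\le\beta^2$ and $S_+-S_-\le1.875\beta^2$.

Let $|S|\le\beta^2$ and $\omega=0$. The signs of the right-hand sides of \eqref{ABC} show that $0\le A\le0.051$ and $0\le B\le0.026$, so that $\kappa-SA\ge4.93$. Writing a dot for $\partial/\partial S$, we have
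\begin{gather*}
\dot A'=A^2-2(\kappa-SA)\dot A,\qquad \dot B'=AB+(SB+b_0)\dot A-(\kappa-SA)\dot B,\\
\dot C'=\tfrac12\beta^2\dot A+(SB+b_0)\dot B+\tfrac12B^2 .
\end{gather*}
Hence $|\dot A|\le2.7\cdot10^{-4}$, $|\dot B|\le2.8\cdot10^{-4}$ and $|\dot C|\le3.6\cdot10^{-4}\tau$. By \eqref{gS}, the difference $u^{S_+}-u^{S_-}$ is at most $\sup_{s\le\tau}|Q^{S_+,0}-Q^{S_-,0}|(s,m)$. Therefore
\[
0\le u^{S_+}-u^{S_-}<10^{-4}\qquad\text{for }\tau\le1,\ |m|\le1 .
\]
This range extends more than twelve stationary standard deviations on either side of the mean of $m$. On it, \eqref{gS} determines the optimal payout to about $0.01\%$.

To see the effect of the EIS on the critical horizon, take instead $\Gamma=0.5$, $\rho_1=0$, $\alpha=0.2$, $\beta=0.25$ and $\delta=0.08$. Then $T^*\approx16.7$ for every $\varphi>1$, $T^*\approx40.8$ for $\varphi=1$, and $T^*=\infty$ for every $\varphi<1$.

\section{Campbell--Shiller approximation under EIS $\ne1$}\label{sec5}

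The Campbell--Shiller method linearizes the consumption--wealth ratio in its logarithm around a constant $\omega>0$; see \cite[Section 5]{GLZ}. In \eqref{PDE}, this replaces $H$ by its tangent of slope $-\omega$. The resulting function $u^{\rm CS}$ is $Q^{\Lambda,\omega}$ plus a function of $\tau$, and the approximate ratio is $k^*(u^{\rm CS})$. Kraft et al.\ \cite{KSS13} observed that the error of this method can be large. Theorem \ref{main} gives its exact order in the tails.

\begin{pro}\label{CS}
In the one-factor model, let $\varphi\ne1$ and $0<\tau<\min\{T^*,\cT(\Lambda,\omega)\}$. Then
\[
\lim_{|m|\to\infty}\frac1{m^2}\ln\frac{k^*(u^{\rm CS}(\tau,m))}{k^*(u(\tau,m))}=
\begin{cases}\frac12(1-\varphi)A^{\Lambda,\omega}(\tau),&\varphi<1,\\[1mm]
\frac12(\varphi-1)\big(A^{\Lambda,0}(\tau)-A^{\Lambda,\omega}(\tau)\big),&\varphi>1,\end{cases}
\]
and both limits are strictly positive.
\end{pro}

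Thus, for every choice of $\omega$ and on both sides of $\varphi=1$, the approximation overstates the payout in extreme states by an unbounded factor.

\section{Conclusion}\label{sec6}

In markets driven by nondegenerate O-U factors, the robust problem of Section \ref{sec3} has a saddle point for all $0<\gamma\ne1$, $\varphi>0$ and $\Phi\ge0$, at every horizon below $T^*$. A finite $T^*$ occurs only if $\gamma+\Phi<1\le\varphi$, and the value then explodes at $T^*$. The identity \eqref{curve} is not needed for existence or verification. It marks the case in which our two closed-form bounds coincide. In general $u$ is given by \eqref{PDE} and is not explicit. For $\Phi>0$, we have not addressed whether a function other than \eqref{v} can also be the value of the game that it scales.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\subsection*{Proof of Theorem \ref{comp}:}

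Take a common partition and common weights. Refine the partition until its mesh $\Delta$ satisfies $\exp(\Delta\sup\varrho)\in L^{p/(p-1)}$. By backward induction, it suffices to assume $D_{t_{i+1}}\le0$ and prove $D\le0$ on $[t_i,t_{i+1}]$. Put $E_t=\exp\int_{t_i}^t\varrho_s\,\dd s$.

(a) By Tanaka's formula, $\zeta_i\big(E_t(D^j_t)^++\int_{t_i}^tE_se^j_s\,\dd s\big)$ is a local submartingale on $[t_i,t_{i+1}]$. Its supremum is integrable by H\"older's inequality, so it is a submartingale. Since $D^j_{t_{i+1}}\le0$,
\[
\E^\Q\big[\zeta_i(D_t^j)^+\big]\le\E^\Q\Big[\zeta_i\int_{t_i}^{t_{i+1}}E_se_s^j\,\dd s\Big].
\]
The right-hand side tends to zero by dominated convergence, and Fatou's lemma gives $D_t\le0$.

(b) If $\varrho$ is bounded, then $\zeta_iED^+$ is a nonnegative local submartingale of class (D) that ends at zero, so it vanishes. In the other case, $\zeta_i(D^++\int_{t_i}^\cdot e_s\,\dd s)$ is a local submartingale of class (D). Hence $\zeta_iD_t^+\le\E_t^\Q[\zeta_i\int_{t_i}^{t_{i+1}}e_s\,\dd s]$, and Doob's inequality gives $\zeta_i\sup_{[t_i,t_{i+1}]}D^+\in L^p$. The argument of (a), with $D^j=D$ and $e^j=0$, now applies on this interval. \qed

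\subsection*{Auxiliary lemmas}

\begin{lem}\label{mom}
(a) If $\Phi>0$, every progressively measurable $\xi$ with $|\xi_t|\le K(1+|m_t|)$ belongs to $\cV$.

(b) For $\xi\in\cV$, the variable $M=1+\sup_t|m_t|^2+\int_0^T|\xi_t|^2\dd t$ satisfies $\E^\xi[e^{\varepsilon M}]<\infty$ for some $\varepsilon>0$.

(c) Let $\xi\in\cV$ and $\dd N=\dr(N)\,\dd t+Z\cdot\dd W^\xi$, with $|Z|^2\le KM$ and $|\dr(N)|\le K(M+\sqrt M|\xi|)$. Then $e^N$ is stepwise in $L^p$ under $\Q^\xi$ for every $p<\infty$.
\end{lem}

\begin{proof}
(a) Under $\mathbb P$, Gronwall's inequality gives $\sup|m|\le K(1+\sup|W|)$. Hence Novikov's condition holds on all sufficiently short intervals, and $\xi$ is a distortion by \cite[Corollary 3.5.14]{KS}. Under $\Q^\xi$, Gronwall's inequality gives $\sup|m|\le K(1+\sup|W^\xi|)$. This yields the exponential moment.

(b) For any distortion, Gronwall's inequality gives $\sup|m|^2\le K(1+\sup|W^\xi|^2+\int_0^T|\xi|^2\dd t)$.

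(c) Replacing $N$ by $pN$, we may take $p=1$. Consider an interval $[t_i,t_{i+1}]$ of length $\Delta\le1$. Let $L=\int_{t_i}^\cdot Z\cdot\dd W^\xi$ and $\mathcal E=\exp(4L-8\langle L\rangle)$. On this interval $\langle L\rangle\le K\Delta M$ and $\int|\dr(N)|\,\dd t\le2K\sqrt\Delta M$, so
\[
e^{N_t-N_{t_i}}\le\mathcal E_t^{1/4}\exp(4K\sqrt\Delta M).
\]
The maximal inequality $\Q^\xi(\sup\mathcal E>s)\le1/s$ gives $\E^\xi[\sup\mathcal E^{1/2}]\le2$. By the Cauchy--Schwarz inequality and (b), the supremum of the right-hand side is integrable when $\Delta$ is small. Take $\zeta_i=\min\{1,e^{-N_{t_i}}\}$.
\end{proof}

By (c), a strategy with $|\pi|+q\le K(1+|m|)X$ and $c\le K(1+|m|^2)X$ belongs to $\cU$. If $1<\gamma<2$, one may add $X/(T-t)$ to the bound on $c$, as in \cite{GLZ}. Indeed, then $X_t^{1-\gamma}\le(1-t/T)^{1-\gamma}e^{N_t}$ with $N$ as in (c), and the first factor is integrable in $t$.

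\begin{lem}\label{MP}
(a) Let $N$ be continuous on $[0,T]\times\R^d$ and of class $C^{1,2}$ for $\tau>0$. Suppose that $N\le K(1+|m|^2)$, that $N(0,\cdot)\le0$, and that
\[
N_\tau\le\tfrac12\tr(\Sigma\nabla^2N)+K(1+|m|)|\nabla N|\qquad\text{wherever }N>0 .
\]
Then $N\le0$.

(b) Let $u^1$ and $u^2$ be a classical subsolution and a classical supersolution of \eqref{PDE}, with zero initial values and gradients of at most linear growth. Then $u^1\le u^2$. The same holds for \eqref{Qeq}.
\end{lem}

\begin{proof}
For large $K'$, the function $\psi=e^{K'\tau}(1+|m|^4)$ satisfies $\psi_\tau>\frac12\tr(\Sigma\nabla^2\psi)+K(1+|m|)|\nabla\psi|$. If $N-\varepsilon\psi$ were positive somewhere, it would attain a positive maximum at a point with $\tau>0$. There $N_\tau\ge\varepsilon\psi_\tau$, $\nabla N=\varepsilon\nabla\psi$ and $\nabla^2N\le\varepsilon\nabla^2\psi$, a contradiction. Letting $\varepsilon\downarrow0$ proves (a). For (b), apply (a) to $u^1-u^2$ and use that the zero-order term is nonincreasing.
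\end{proof}

We shall use the following elementary fact. If $Q\ge0$ is a polynomial of degree at most two, then
\begin{equation}\label{quad}
|\nabla Q|^2\le2\|\nabla^2Q\|\,Q .
\end{equation}

\begin{lem}\label{ric}
Let $Q=Q^{S,\omega}$ and $\cT=\cT(S,\omega)$.

(a) We have $A\ge0$ and $Q\ge0$ on $[0,\cT)$.

(b) If $S\le0$, then $\cT=\infty$.

(c) If $\cT<\infty$, then $\inf_mQ(\tau,m)\to\infty$ as $\tau\uparrow\cT$.

(d) If $\omega=0$ and $T<\cT$, then $Q(\tau,m)\ge\varepsilon\tau|\vartheta(m)|^2$ on $[0,T]\times\R^d$ for some $\varepsilon>0$.
\end{lem}

\begin{proof}
Put $\bar C(\tau)=\frac12\int_0^\tau e^{-\omega(\tau-s)}\tr(\Sigma A(s))\,\dd s$. Then $N=Q-\bar C$ solves
\[
N_\tau=\big(b_0-\kappa m+\tfrac12S\nabla Q\big)\cdot\nabla N-\omega N+R,\qquad N(0,\cdot)=0 .
\]
The vector field is affine in $m$ and $R\ge0$, so integration along characteristics gives $Q\ge\bar C$. Thus $Q(\tau,\cdot)$ is bounded below. This forces $A\ge0$, and hence $\bar C\ge0$, which proves (a).

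If $S\le0$, then $(\tr A)'\le K(1+\tr A)$, which proves (b). In general $(\tr A)'\le K(1+\tr A)^2$, so $\ln(1+\tr A(\tau))\le K\int_0^\tau(1+\tr A)\,\dd s$. If $\cT<\infty$, the integral must diverge at $\cT$. Since $\Sigma>0$, we get $\bar C\to\infty$, which proves (c).

For (d), let $\bar m_s$ solve $\bar m'=b_0-\kappa\bar m$ with $\bar m_0=m$, and put $I(\tau,m)=\int_0^\tau R(\bar m_s)\,\dd s$. This is a nonnegative convex quadratic in $m$, and $I_\tau=(b_0-\kappa m)\cdot\nabla I+R$. By \eqref{quad}, the function $N=\varepsilon e^{-\tau}I$ satisfies
\[
N_\tau-\cL N-\tfrac12\nabla N^\top S\nabla N-R\le-N+(\varepsilon-1)R+K\varepsilon N\le0
\]
for small $\varepsilon$. Lemma \ref{MP}(b) gives $Q\ge N$.

It remains to prove $I\ge\varepsilon\tau|\vartheta(m)|^2$. By the Cayley--Hamilton theorem, every component $y$ of $s\mapsto\vartheta(\bar m_s)$ solves one fixed monic linear differential equation of order $d+1$ with constant coefficients. So $y_\tau(s)=y(\tau s)$ solves a monic equation whose coefficients are polynomials in $\tau$. For each $\tau\in[0,T]$, the integral over $[0,1]$ of the square of a solution of this equation is a positive definite quadratic form in its initial data. The form depends continuously on $\tau$. By compactness, $\int_0^1y_\tau^2\,\dd s\ge\varepsilon y(0)^2$ uniformly in $\tau$, as required.
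\end{proof}

\begin{lem}\label{ident}
Let $\varphi\ne1$ and $T<\cT(S,0)$. On $[0,T]\times\R^d$, the gradient of $u^S$ grows at most linearly, $u^S(0,\cdot)=0$, and
\begin{equation}\label{res}
u^S_\tau-\cL u^S-R-\bar r-H(u^S)=\tfrac12(\nabla u^S)^\top S\,\nabla u^S+\tfrac12\tr\big[(S-(\varphi-1)\Sigma)\,G\big]
\end{equation}
for a positive semidefinite matrix $G=G(\tau,m)$.
\end{lem}

\begin{proof}
Write $Q=Q^{S,0}$ and $E(s)=\exp\{(\varphi-1)(Q(s,m)+r_\varphi s)\}$. Consider the probability measure on $[0,\tau]$ with density $\delta^\varphi E(s)/g^S$ and an atom of mass $E(\tau)/g^S$ at $\tau$. Let $\langle\cdot\rangle$ denote the average under it, and let $G$ be the covariance matrix of $\nabla Q(s,m)$. Then
\[
\nabla u^S=\langle\nabla Q\rangle,\qquad\nabla^2u^S=\langle\nabla^2Q\rangle+(\varphi-1)G .
\]
Also $g^S_\tau=\delta^\varphi+\delta^\varphi\int_0^\tau E'(s)\,\dd s+E'(\tau)$, so
\[
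u^S_\tau=\langle Q_\tau\rangle+r_\varphi+\frac{\delta^\varphi}{(\varphi-1)g^S}=\langle Q_\tau\rangle+\bar r+H(u^S).
\]
Insert \eqref{Qeq} and use $\langle\nabla Q^\top S\nabla Q\rangle=(\nabla u^S)^\top S\nabla u^S+\tr(SG)$.
\end{proof}

\subsection*{Proof of Proposition \ref{ver}:}

We write $v$ for the process $v(t,X_t,m_t)$, and $H,k^*$ for the values of these functions at $u(T-t,m_t)$. The process $V$ belonging to $\nu^*$ is denoted by $V^*$. Since $k^*=(\varphi-1)H+\delta\varphi$, condition \eqref{growth} gives
\[
\varrho:=|1-\gamma|(|H|+k^*)\le K(1+|m|^2).
\]
By Lemma \ref{mom}(b), $\varrho$ satisfies Assumption \ref{A} under $\Q^\xi$ for every $\xi\in\cV$.

\medskip\noindent\textbf{Step 1: The drift of $V$.}
For a strategy $\nu$, put
\[
k=\frac cX,\quad\varsigma=\frac1X\big(\sigma^\top\pi,\,0,\,\sqrt{\lambda\mu_2}\,q\big),\quad
z=(\beta_1^\top\nabla u,\,\beta_2^\top\nabla u,\,0),\quad\bar\vartheta=(\vartheta,0,\eta).
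\]
Then $\dd X/X=(r+\varsigma\cdot\bar\vartheta-k)\,\dd t+\varsigma\cdot\dd W$. Define
\[
h(\varsigma,\xi)=\varsigma\cdot\bar\vartheta-\tfrac12|\varsigma|^2+\tfrac{1-\gamma}2|\varsigma+z|^2-(\varsigma+z)\cdot\xi+\Xi .
\]
Among vectors $\varsigma$ with zero middle block, the stationary point of $h$ is
\[
\varsigma^*=\Gamma^{-1}\big(\vartheta+(1-\Gamma)\beta_1^\top\nabla u,\,0,\,\eta\big),\qquad\xi^*=\Phi(\varsigma^*+z).
\]
This agrees with \eqref{opt}--\eqref{xi}. The value of $h$ there is
\[
h^*=\frac{|\vartheta+(1-\Gamma)\beta_1^\top\nabla u|^2+\eta^2}{2\Gamma}+\frac{1-\Gamma}2|z|^2,
\]
and
\begin{equation}\label{hs}
h(\varsigma,\xi^*)=h^*-\frac\gamma2|\varsigma-\varsigma^*|^2,\qquad h(\varsigma^*,\xi)=h^*+\frac{|\xi-\xi^*|^2}{2\Phi}.
\end{equation}
The last term is absent if $\Phi=0$. Expanding $h^*$ shows that \eqref{PDE} is the equation $u_\tau=\frac12\tr(\Sigma\nabla^2u)-\alpha m\cdot\nabla u+r+h^*+H$. It\^o's formula under $\Q^\xi$ therefore gives
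\begin{equation}\label{drV}
\dr(V)=(1-\gamma)V\big[h(\varsigma,\xi)-h^*-H-k-\Xi\big].
\end{equation}

By Lemma \ref{mom}(a), $\xi^*\in\cV$. For any $\xi\in\cV$, the process $u(T-t,m_t)$ has volatility $z$ and drift $-r-h^*-H-z\cdot\xi$. Hence Lemma \ref{mom}(c) applies to every linear combination of this process and $\ln X^*$. It follows that
\begin{equation}\label{int}
(X^*)^{1-\gamma},\ V^*\text{ and }(c^*)^{1-\gamma}\text{ are stepwise in $L^p$ under $\Q^\xi$, for all }p<\infty .
\end{equation}
Thus $\nu^*\in\cU$. Along $\nu^*$ we have $f(c^*,v)=V^*(H+k^*)$. So \eqref{drV} shows that $v$ is a utility process of $(\nu^*,\xi^*)$.

\medskip\noindent\textbf{Step 2: Linearization of the aggregator.}
Let $Y=(1-\gamma)J>0$. We claim that
\begin{align}
f(c,J)&\le YH+kV&&\text{if }J\ge v,\label{K1}\\
f(c,J)&\ge Y(H+k^*)&&\text{if }J\le v\text{ and }k=k^*.\label{K2}
\end{align}
Write $Y=(Xe^{\hat u})^{1-\gamma}$. Then $f(c,J)=Y\ell(\ln k-\hat u)$, and $J\ge v$ is equivalent to $\hat u\ge u$. Applying \eqref{H} to the ratio $ke^{u-\hat u}$ gives $\ell(\ln k-\hat u)\le H+ke^{u-\hat u}$. If $\hat u\ge u$, then $Ye^{u-\hat u}=Ve^{-\gamma(\hat u-u)}\le V$, which proves \eqref{K1}. If $\hat u\le u$, then $\ell(\ln k^*-\hat u)\ge\ell(\ln k^*-u)=H+k^*$, which proves \eqref{K2}.

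\medskip\noindent\textbf{Step 3: The first inequality in \eqref{saddle}.}
Fix $\nu\in\cU$ and work under $\Q^{\xi^*}$.

Suppose $\gamma<1$. By \eqref{hs}, \eqref{drV} and \eqref{K1} with $J=v$, the process $V$ is a supersolution. This settles the case in which the pair has no utility process. If $J$ is a utility process, put $D=Y-V$. On $\{D>0\}$ we have $J>v$, so
\[
\dr(D)\ge-(1-\gamma)(YH+kV+V\Xi)+(1-\gamma)V(H+k+\Xi)=-(1-\gamma)HD .
\]
Since $u\ge-K$, the process $H$ is bounded above. Also $D^+\le Y$. Theorem \ref{comp}(b), with a constant rate, gives $J\le v$ on $[0,T]$.

Suppose $\gamma>1$, and let $Y$ be any supersolution. The strategy $\nu+\nu^*/j$, started from $x+x/j$, has wealth $X^j=X+X^*/j$ and consumption $c^j\ge c$. Let $V^j$ and $k^j$ be the corresponding processes. Then $V^j\uparrow V$ and $V^j\le j^{\gamma-1}V^*$. By \eqref{hs} and \eqref{drV},
\[
\dr(V^j)\ge(\gamma-1)V^j(H+k^j+\Xi).
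\]
Put $D^j=V^j-Y$. On $\{D^j>0\}$ we have $J>V^j/(1-\gamma)$. There, \eqref{K1} for the perturbed strategy gives $f(c,J)\le f(c^j,J)\le YH+k^jV^j$. Together with \eqref{super}, this yields
\[
\dr(D^j)\ge(\gamma-1)HD^j-e^j\quad\text{on }\{D^j>0\},\qquad e^j:=(\gamma-1)(V-V^j)\Xi .
\]
We have $0\le e^j\le e:=(\gamma-1)V\Xi$ and $e^j\to0$. If $\Phi=0$, then $e=0$. If $\Phi>0$, then \eqref{growth} gives $e\le KMX^{1-\gamma}$. In that case Definition \ref{adm} and H\"older's inequality show that $\int_0^\cdot e\,\dd t$ is stepwise in $L^p$ for some $p>1$. By \eqref{int} and Theorem \ref{comp}(a), $V\le Y$ on $[0,T]$. This holds for every supersolution, so $\cJ(\nu,\xi^*)\le v(0,x,m)$.

\medskip\noindent\textbf{Step 4: The second inequality in \eqref{saddle}.}
Fix $\xi\in\cV$, take $\nu=\nu^*$, and work under $\Q^\xi$.

Suppose $\gamma<1$. Let $Y$ be any supersolution and put $D=V^*-Y$. On $\{D>0\}$ we have $J<v$. By \eqref{hs}, \eqref{drV} and \eqref{K2},
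\[
\dr(D)\ge-(1-\gamma)(H+k^*)D\ge-\varrho D .
\]
Since $D^+\le V^*$, Theorem \ref{comp}(a) with $D^j=D$ and $e=0$ gives $Y\ge V^*$ on $[0,T]$.

Suppose $\gamma>1$. By \eqref{hs} and \eqref{drV}, $V^*$ is a supersolution, which settles the case without a utility process. Let $J$ be a utility process and put $D=Y-V^*$. Write $F(y)=(1-\gamma)f(c^*,y/(1-\gamma))$. On $\{D>0\}$ we have $J<v$, and \eqref{hs}, \eqref{drV} and \eqref{K2} give
\[
\dr(D)\ge F(V^*)-F(Y)\ge(\gamma-1)(H+k^*)D\ge-\varrho D .
\]
To use Theorem \ref{comp}(b), we need a second lower bound. With $\iota=(1-1/\varphi)/(1-\gamma)$ and $s=(c^*)^{1-\gamma}/y$, we have $F(y)=\delta y(s^\iota-1)/\iota$, read as $\delta y\ln s$ if $\iota=0$. If $\iota\ge1$, then $F$ is decreasing. If $\iota<1$, then $F(y)\le\delta y(s-1)\le\delta(c^*)^{1-\gamma}$. Moreover $|F(V^*)|\le\varrho V^*$. In both cases,
\[
\dr(D)\ge-e\quad\text{on }\{D>0\},\qquad e:=\varrho V^*+\delta(c^*)^{1-\gamma}.
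\]
By \eqref{int} and Lemma \ref{mom}(b), $\int_0^\cdot e\,\dd t$ is stepwise in $L^2$. Since $D^+\le Y$, Theorem \ref{comp}(b) gives $J\ge v$ on $[0,T]$.

This proves (ii). Steps 3 and 4 both apply to a utility process of $(\nu^*,\xi^*)$, so it equals $v$. This completes the proof of (i).

\medskip\noindent\textbf{Step 5: Strictness.}
Let $J$ be a utility process of $(\nu,\xi^*)$ with $J_0=v(0,x,m)$. By Step 3, $N=v-J\ge0$. By \eqref{drV}, $\dr(N)=-\Upsilon-LN$, where
\[
\Upsilon=\frac\gamma2V|\varsigma-\varsigma^*|^2+\big[V(H+k)-f(c,v)\big]\ge0,\qquad L=\frac{f(c,v)-f(c,J)}{v-J}\mathbf 1_{\{v\ne J\}} .
\]
The process $f(c,J)$ is pathwise integrable, because $\dr(J)$ and $V\Xi$ are. Since $J$ is continuous and never zero, $c^{1-1/\varphi}$ is pathwise integrable too (for $\varphi=1$, read $|\ln c|$). Hence so is $L$. With $E=\exp\int_0^\cdot L\,\dd t$, the process $EN+\int_0^\cdot E\Upsilon\,\dd t$ is a nonnegative local martingale starting at zero, so it vanishes. Therefore $\Upsilon=0$ a.e. This means $\varsigma=\varsigma^*$ and $k=k^*$ a.e., that is, $\nu=\nu^*$.

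For $(\nu^*,\xi)$, use the same argument with $N=J-v$ and $\Upsilon=V^*|\xi-\xi^*|^2/(2\Phi)$.

\medskip\noindent\textbf{Step 6: Proof of (iv).}
The process $H+k^*=\ell(\varphi(\ln\delta-u))$ is bounded above, and it is also bounded below if $\varphi>1$. Under the hypotheses of (iv), \eqref{drV} thus gives $\dr(V^*)\le KV^*$. So $e^{-Kt}V^*_t$ is a positive supermartingale. It follows that each $V_t^*$ and $\int_0^T|\dr(V^*)|\,\dd t$ are integrable. By \eqref{int}, $V^*-\int_0^\cdot\dr(V^*)\,\dd t$ is a martingale on each interval of a partition after multiplication by $\zeta_i$. Since the process is integrable, the weights can be removed, and it is a martingale on $[0,T]$. This is \eqref{rec}. \qed

\subsection*{Proof of Theorem \ref{main}:}

Uniqueness in (i) follows from Lemma \ref{MP}(b). In particular, the solutions for different horizons are restrictions of a single function. If $\Gamma\ge1$, then $\Lambda\le0$, so (iii) follows from Lemma \ref{ric}(b). If $\varphi=1$, the function in (ii) solves \eqref{PDE} by substitution, and it satisfies \eqref{growth} by Lemma \ref{ric}(a). In Steps 1--4 we assume $\varphi\ne1$ and $T<T^*$.

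\medskip\noindent\textbf{Step 1: A truncated equation.}
We seek $u=Q^\circ+w$, where
\begin{align*}
&Q^\circ=Q^{\Lambda,0},&&F(\tau,m,w)=\bar r+H(Q^\circ(\tau,m)+w),&&\text{if }\varphi>1,\\
&Q^\circ=0,&&F(\tau,m,w)=\bar r+R(m)+H(w),&&\text{if }\varphi<1.
\end{align*}
Put $\cL^\circ w=\cL w+(\nabla Q^\circ)^\top\Lambda\nabla w$. The first-order coefficient of $\cL^\circ$ is affine in $m$, with linear part $-\kappa^\circ(\tau)m$, where $\kappa^\circ=\kappa-\Lambda\nabla^2Q^\circ$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $L\ge1$, the function $\mathcal N_L(z)=\frac12\chi(|z|/L)z^\top\Lambda z$ is bounded and Lipschitz. Consider
\begin{equation}\label{trunc}
w_\tau=\cL^\circ w+\mathcal N_L(\nabla w)+F(\tau,m,w),\qquad w(0,\cdot)=0 .
\end{equation}
If a solution satisfies $|\nabla w|\le L$, then $Q^\circ+w$ solves \eqref{PDE}.

\medskip\noindent\textbf{Step 2: Barriers independent of $L$.}
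Let $\varphi>1$. Then $F>r_\varphi$. Since $Q^\circ\ge0$, we also have $F\le\bar r+H(0)$ for $w\ge0$. Hence $\underline w=r_\varphi\tau$ and $\overline w=|\bar r+H(0)|\tau$ are an ordered subsolution and supersolution of \eqref{trunc}.

Let $\varphi<1$. Fix a negative multiple $S$ of $\Sigma$ with $S\le\Lambda$ and $S\le(\varphi-1)\Sigma$. Then $\cT(S,0)=\infty$ and $\mathcal N_L(z)\ge\frac12z^\top Sz$. By \eqref{res}, $\underline w=u^S$ is a subsolution of \eqref{trunc}. Next, put
\[
\overline w=K_0+\frac{\ln(1+|m|^2)}{1-\varphi}.
\]
The terms $\cL\overline w$ and $\mathcal N_L(\nabla\overline w)$ are bounded uniformly in $K_0$ and $L$, whereas
\[
H(\overline w)=\frac{\delta\varphi-\delta^\varphi e^{(1-\varphi)K_0}(1+|m|^2)}{1-\varphi}.
\]
So $\overline w$ is a supersolution for large $K_0>0$. Lemma \ref{MP}(a) gives $\underline w\le\overline w$.

For $\varphi<1$ we need two more facts about $\underline w$. First, $g^S\le K$ by Lemma \ref{ric}(a), so $\underline w\ge-K$. Second, by Lemma \ref{ric}(d),
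\[
g^S\le K\Big(\int_0^\tau e^{-\varepsilon s|\vartheta|^2}\dd s+e^{-\varepsilon\tau|\vartheta|^2}\Big)\le K\big(|\vartheta|^{-2}+\tau^{-2}|\vartheta|^{-4}\big).
\]
If $|\vartheta|\ge\tau^{-2/3}$, then also $|\vartheta|\ge T^{-2/3}$, and the last expression is at most $K/|\vartheta|$. Since $k^*(\underline w)=\delta^\varphi/g^S$ and $k^*$ is increasing, we obtain
\begin{equation}\label{damp}
|\vartheta(m)|\le Kk^*(w)+\tau^{-2/3}\qquad\text{for }0<\tau\le T,\ w\ge\underline w(\tau,m).
\end{equation}

\medskip\noindent\textbf{Step 3: Existence for the truncated equation.}
On $[0,T]\times\{|m|\le j\}$, consider \eqref{trunc} with the data $\underline w$ on the parabolic boundary. Truncate the argument $w$ of $F$ outside the range of the barriers on this cylinder. The nonlinear terms are then bounded and Lipschitz. The linear $W^{2,1}_p$ theory \cite[Chapter IV]{LSU} and Schauder's fixed point theorem give a solution $w^j\in W^{2,1}_p$ for large $p$. Its gradient is H\"older continuous, so $w^j$ is classical away from the lateral boundary. The maximum principle gives $\underline w\le w^j\le\overline w$, so the truncation of $F$ is inactive.

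On each fixed cylinder, $w^j$ and the nonlinear terms are bounded uniformly in large $j$. The local $W^{2,1}_p$ and Schauder estimates of \cite[Chapter IV]{LSU} hold up to $\tau=0$, since the initial data vanish. Hence a subsequence converges in $C^{1,2}_{\rm loc}([0,T]\times\R^d)$. The limit $w$ solves \eqref{trunc} and satisfies $\underline w\le w\le\overline w$.

\medskip\noindent\textbf{Step 4: A gradient bound independent of $L$.}
For $|y_0|\le1$, let $y'=\kappa^\circ(\tau)y$ with $y(0)=y_0$. Put
\[
\tilde w(\tau,m)=w(\tau,m+y(\tau)),\qquad D=\tilde w-w .
\]
The term $y'\cdot\nabla\tilde w$ cancels the change in the first-order coefficient of $\cL^\circ$. Therefore
\[
D_\tau=\cL^\circ D+\mathcal N_L(\nabla\tilde w)-\mathcal N_L(\nabla w)+\Delta F,\qquad
\Delta F:=F(\tau,m+y,\tilde w)-F(\tau,m,w).
\]

Let $\varphi>1$. By \eqref{quad}, $e^{-(\varphi-1)Q^\circ}$ is Lipschitz in $m$, uniformly in $\tau\le T$. Since $F$ decreases in $w$ and $w\ge\underline w$, we get $\Delta F\le K_1|y_0|$ wherever $D>0$.

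Let $\varphi<1$. Then $H$ is concave, so $H(\tilde w)-H(w)\le-k^*(w)D$. Also $R(m+y)-R(m)\le K|y_0|(1+|\vartheta(m)|)$. By \eqref{damp},
\[
\Delta F\le K_1|y_0|\big(1+\tau^{-2/3}\big)+k^*(w)\big(K_1|y_0|-D\big).
\]

In both cases $K_1$ is independent of $L$, and $\Delta F\le K_1|y_0|(1+\tau^{-2/3})$ wherever $D>K_1|y_0|$. Since $\mathcal N_L$ is Lipschitz and $w$ lies between the barriers, Lemma \ref{MP}(a) applies to
\[
N=D-K_1|y_0|\big(1+\tau+3\tau^{1/3}\big)
\]
and gives $N\le0$. The linear map $y_0\mapsto y(\tau)$ is invertible, with inverse bounded on $[0,T]$. Letting $y_0\to0$ in every direction, we conclude that $|\nabla w|\le K_2$, where $K_2$ is independent of $L$.

Choose $L\ge K_2$. Then $u=Q^\circ+w$ solves \eqref{PDE}. The barriers and the gradient bound give (ii). Together with $Q^\circ\ge0$ and \eqref{H}, they also give \eqref{growth}. This proves (i) and (ii).

\medskip\noindent\textbf{Step 5: Explosion and nonexistence.}
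Let $T^*<\infty$. Then $\varphi\ge1$ and $\gamma\le\Gamma<1$, so $\Lambda\ge(1-\Gamma)\Sigma$. If $\varphi>1$, Step 2 gives $u\ge Q^{\Lambda,0}+r_\varphi\tau$ for all $\tau<T^*$. If $\varphi=1$, we have the formula in (ii). In both cases Lemma \ref{ric}(c) yields $\inf_mu(\tau,m)\to\infty$ as $\tau\uparrow T^*$. Since $\gamma<1$, it follows that $v(0,x,m)\to\infty$.

Suppose that $\tilde u\in C^{1,2}([0,T]\times\R^d)$ solves \eqref{PDE} for some $T\ge T^*$. For $\tau<T^*$, put $D=\tilde u-u$ and $N=1-e^{(1-\Gamma)D}\le1$. Then
\begin{multline*}
N_\tau-\cL N-\nabla u^\top\Lambda\nabla N\\
=-(1-\Gamma)e^{(1-\Gamma)D}\Big[\tfrac12\nabla D^\top\big(\Lambda-(1-\Gamma)\Sigma\big)\nabla D+H(\tilde u)-H(u)\Big].
\end{multline*}
Where $N>0$ we have $\tilde u<u$, so the right-hand side is nonpositive there. Lemma \ref{MP}(a), applied on $[0,T']$ for each $T'<T^*$, gives $\tilde u\ge u$ on $[0,T^*)\times\R^d$. This contradicts the continuity of $\tilde u$ at $T^*$.

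\medskip\noindent\textbf{Step 6: The value is infinite for $\Phi=0$ and $T\ge T^*$.}
Fix $T'<T^*$, and let $v'$ be the value function for the horizon $T'$. Let $\nu$ follow the optimal strategy for that horizon until $T'$. Afterwards take $\pi=0$, $q=0$ and $c=rX$, so that wealth stays constant. Put $\varepsilon_0=\min\{r,1\}^{1-\gamma}$, and let $Y$ be any supersolution for $(\nu,0)$.

On $[T',T]$, consider $D=\varepsilon_0X_{T'}^{1-\gamma}-Y$. On $\{D>0\}$ we have $Y<c^{1-\gamma}$, so $f(c,J)>0$ and $\dr(D)\ge0$. Moreover $D_T\le0$, and $D^+$ is bounded by an $\mathcal F_{T'}$-measurable variable. Theorem \ref{comp}(a), applied on this interval, gives $Y_{T'}\ge\varepsilon_0X_{T'}^{1-\gamma}$.

By \eqref{f}, $f(c,J)/Y$ is nonincreasing in $Y$. Since $\varepsilon_0\le1$, the process $Y/\varepsilon_0$ is therefore a supersolution for the horizon $T'$. Step 4 in the proof of Proposition \ref{ver} gives $Y_0\ge\varepsilon_0(1-\gamma)v'(0,x,m)$. Thus $\cJ(\nu,0)\ge\varepsilon_0v'(0,x,m)$, and the right-hand side tends to infinity as $T'\uparrow T^*$. \qed

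\subsection*{Proof of Corollary \ref{one}:}

Here $A'=\Lambda A^2-2\bar\kappa A+1/\Gamma$, with $\Lambda>0$ and $A(0)=0$. The solution explodes exactly when this polynomial has no positive root, that is, when $\bar\kappa<\sqrt{\Lambda/\Gamma}$. Since $\alpha>0$ and $\Lambda/\Gamma\ge((1-\Gamma)\beta\rho_1/\Gamma)^2$, we always have $\bar\kappa>-\sqrt{\Lambda/\Gamma}$. The formula is then the value of $\int_0^\infty(\Lambda A^2-2\bar\kappa A+1/\Gamma)^{-1}\dd A$. \qed

\subsection*{Proof of Theorem \ref{bounds}:}

For $S=S_-$, the right-hand side of \eqref{res} is at most $\frac12(\nabla u^S)^\top\Lambda\nabla u^S$. For $S=S_+$, it is at least this quantity. So $u^{S_-}$ is a subsolution of \eqref{PDE} and $u^{S_+}$ is a supersolution. Lemma \ref{MP}(b) gives the bounds on $u$. The bounds on $c^*/X^*=\delta^\varphi e^{(1-\varphi)u}$ follow by monotonicity.

If $\Lambda=(\varphi-1)\Sigma$, take $S_\pm=\Lambda$. Then $\cT(\Lambda,0)=T^*$, by \eqref{Tstar} if $\varphi>1$ and by Lemma \ref{ric}(b) if $\varphi<1$. \qed

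\subsection*{Proof of Proposition \ref{CS}:}

The logarithm equals $(1-\varphi)(u^{\rm CS}-u)$, and $u^{\rm CS}/m^2\to A^{\Lambda,\omega}/2$. By Theorem \ref{main}(ii), $u/m^2$ tends to $0$ if $\varphi<1$ and to $A^{\Lambda,0}/2$ if $\varphi>1$. This gives the limits.

The right-hand side of the scalar Riccati equation is $1/\Gamma>0$ at $A=0$, so $A^{\Lambda,\omega}(\tau)>0$. The difference $A^{\Lambda,0}-A^{\Lambda,\omega}$ starts at zero and solves a linear equation with the positive source $\omega A^{\Lambda,\omega}$. Hence it is positive as well. \qed

\end{document}
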